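\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=red,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hp}{\widehat{p}}
\newcommand{\hz}{\widehat{z}}

\begin{document}

\title{\bf Exact Controllability for Stochastic First-Order\\ Hyperbolic Systems via Finite-Time Extinction}
\author{Claude}
\date{Autonomous unpublished manuscript}
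\maketitle

\begin{abstract}
This paper gives a short proof of the exact controllability theorem of Li, L\"u, Wang and Yang for multi-dimensional stochastic symmetric hyperbolic systems with a boundary control and an internal control. Under their geometric condition, one weighted energy identity shows that backward solutions die out within their time $T_0$. Both controls are then read off from a single backward equation started at the target. The argument uses no Carleman estimate, observability inequality or Hahn--Banach extension, and it allows $T=T_0$. We assume that the principal part generates a $C_0$-semigroup, as the definition of solution requires, and we weight the boundary control by the incoming flux. If the nonzero eigenvalues of the boundary matrix stay away from zero, a property used in the original proof, then the semigroup exists and the weight can be omitted. An example shows that in general it cannot. An appendix removes the semigroup assumption for weak solutions and $T>T_0$.
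\end{abstract}

\section{Introduction and main results}\label{S1}

Channel flow, road traffic and gas dynamics are modelled by first-order hyperbolic systems, and the boundary control of these models is well understood in one space dimension (see, e.g., \cite{BC16,Russell78}). Once noise is present, the target becomes a random variable, and a second control is placed in the diffusion term. L\"u \cite{Lu14} proved exact controllability with two such controls for stochastic transport equations. Li, L\"u, Wang and Yang \cite{LLWY} extended this to symmetric systems in several space variables. Both works go through an observability inequality, obtained from a Carleman estimate. Can the controls be written down directly instead? In this paper, we show that they can.

We begin with the notation. Let $T>0$, let $W(\cdot)$ be a one-dimensional Brownian motion on a complete probability space $(\Omega,\cF,\mathbb P)$, and let $\{\cF_t\}$ be its augmented natural filtration. As in \cite{LLWY,LZ21}, the subscript $\F$ marks spaces of adapted processes, and the subscript $\cF_t$ marks spaces of $\cF_t$-measurable random variables. Let $G\subset\R^n$ be a bounded domain with $C^2$ boundary $\Gamma$ and outward unit normal $\nu$, and put $H=L^2(G;\R^N)$. Given symmetric matrices $A_1,\dots,A_n\in C^1(\overline G;\R^{N\times N})$, write
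\[
A(\varpi)=\sum_{i=1}^n\varpi_iA_i\quad(\varpi\in\R^n),\qquad M=\sum_{i=1}^nA_{i,x_i}.
\]
On $\Gamma$, fix a measurable orthogonal matrix $\Pi$ such that $\Pi^{-1}A(\nu)\Pi=\operatorname{diag}(\Lambda_+,0,\Lambda_-)$, where $\Lambda_+>0$ and $\Lambda_-<0$ are diagonal. Their sizes $n_\pm(x)$ may vary. For an $\R^N$-valued function $y$ on $\Gamma$, we denote by $y_+$ and $y_-$ the corresponding blocks of $\Pi^{-1}y$. Let $U$ be the Hilbert space of measurable functions $u(x)\in\R^{n_-(x)}$ on $\Gamma$ that have finite norm for the inner product
\[
\ip{u}{\tilde u}_U=-\int_\Gamma\ip{\Lambda_-u}{\tilde u}\,d\Gamma .
\]
In the scalar case, this flux-weighted space is the one used in \cite{Lu14}. It equals $L^2(\Gamma;\R^{n_-})$, with an equivalent norm, if
\begin{equation}\label{gap}
\Lambda_+^{-1}\text{ and }\Lambda_-^{-1}\text{ are bounded on }\Gamma .
\end{equation}

The control system is
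\begin{equation}\label{system}
\begin{cases}
dy+\sum_{i=1}^nA_iy_{x_i}\,dt=(B_1y+B_3v)\,dt+(B_2y+v)\,dW(t)&\text{in }(0,T)\times G,\\
y_-=u&\text{on }(0,T)\times\Gamma,\\
y(0)=y_0&\text{in }G,
\end{cases}
\end{equation}
where $B_1,B_2,B_3\in L^\infty_\F(0,T;L^\infty(G;\R^{N\times N}))$, $y_0\in H$, and the controls are
\[
(u,v)\in L^2_\F(0,T;U)\times L^2_\F(0,T;H).
\]
Its solutions are defined through an adjoint equation. Set
\[
\cD=\{z\in H^1(G;\R^N)\mid z_+=0\text{ on }\Gamma\},
\]
and let $\cA^*$ be the closure in $H$ of the operator $z\mapsto\sum_i(A_iz)_{x_i}$ on $\cD$. Its adjoint $\cA$ is the operator $-\sum_iA_i\partial_{x_i}$ with the boundary condition $y_-=0$ in the weak sense. For $\tau\in(0,T]$ and $z_\tau\in L^2_{\cF_\tau}(\Omega;H)$, the adjoint equation of \cite{LLWY} can be written as
\begin{equation}\label{adjoint}
dz+\cA^*z\,dt=-(B_1^\top z+B_2^\top\hz)\,dt+\hz\,dW(t),\qquad z(\tau)=z_\tau,\qquad Z=\hz+B_3^\top z .
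\end{equation}
To speak of its mild solution, one needs $\cA^*$, or equivalently $\cA$, to generate a $C_0$-semigroup. This is classical under \eqref{gap}; see Remark \ref{rauch}. The trace $z_-\in L^2_\F(0,\tau;U)$ of a mild solution is constructed in Lemma \ref{identity}.

\begin{definition}[\cite{LLWY}]
A \emph{transposition solution} of \eqref{system} is a process $y\in C_\F([0,T];L^2(\Omega;H))$ such that, for all $\tau$ and $z_\tau$ as above, the mild solution of \eqref{adjoint} satisfies
\begin{equation}\label{trans}
\E\ip{y(\tau)}{z_\tau}_H-\ip{y_0}{z(0)}_H=\E\int_0^\tau\big(\ip{v}{Z}_H+\ip{u}{z_-}_U\big)\,dt .
\end{equation}
\end{definition}

Since $z_\tau$ is arbitrary, there is at most one such process. The geometric hypothesis of \cite{LLWY} is the following.

\begin{condition}\label{cond}
For some $\eta\in C^1(\overline G)$ and $c_0>0$, one has $A(\nabla\eta)\le-c_0I$ on $\overline G$.
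\end{condition}

Our main result reads as follows.

\begin{theorem}\label{main}
Assume that Condition \ref{cond} holds and that $\cA^*$ generates a $C_0$-semigroup. Let
\[
T\ge T_0=\frac1{c_0}\Big(\max_{\overline G}\eta-\min_{\overline G}\eta\Big).
\]
Then, for every $y_1\in L^2_{\cF_T}(\Omega;H)$, there is a pair $(u,v)\in L^2_\F(0,T;U)\times L^2_\F(0,T;H)$ such that, for every $y_0\in H$, system \eqref{system} has a transposition solution, and this solution satisfies $y(T)=y_1$, $\mathbb P$-a.s.

If \eqref{gap} holds, the semigroup assumption is automatic and $u\in L^2_\F(0,T;L^2(\Gamma;\R^{n_-}))$.
\end{theorem}

Theorem 1.1 of \cite{LLWY} asserts exact controllability for $T>T_0$ with $u$ in the unweighted space. Property \eqref{gap} is not listed among its hypotheses, but it is used in the proof (see \cite[Appendix A]{LLWY}). In that setting, Theorem \ref{main} gives the same conclusion, with $T=T_0$ allowed and with controls independent of $y_0$. Without \eqref{gap}, the statement as printed needs a correction, as the next result shows. This is why we work with $U$.

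\begin{theorem}\label{negative}
Let $G$ be the unit disc in $\R^2$, $N=1$, $A_1=1$, $A_2=0$ and $B_1=B_2=B_3=0$. Then Condition \ref{cond} holds and $\cA^*$ generates a $C_0$-semigroup. However, for any $T>0$, no controls $u\in L^2_\F(0,T;L^2(\Gamma;\R^{n_-}))$ and $v\in L^2_\F(0,T;H)$ steer $y_0=0$ to $y_1=(1-x_2^2)^{-1/2}\in H$.
\end{theorem}

The idea behind Theorem \ref{main} is to solve the state equation backward from $y_1$, treating $v$ as the second unknown and imposing $y_+=0$ in place of $y_-=u$. The trace $y_-$ is then the boundary control. No initial state has to be matched, because Condition \ref{cond} makes both this solution and the uncontrolled one die out within time $T_0$.

\begin{remark}
The ingredients have a history. Converting a control system with a full diffusion control into a backward equation is due to Peng \cite{Peng94}; a related reduction for wave equations appears in \cite{LZ19}. Taking the trace of a decaying backward solution as a control goes back to Russell (see \cite{Russell78}). Our extinction lemma is a stochastic form of the domain-of-dependence argument for symmetric systems \cite{F54}. Its weight is built from $\eta$ and $t$, like the Carleman weights in \cite{FTY22,LLWY}. L\"u and Wang \cite{LW26} recently gave another construction of adapted controls, by lifting samplewise deterministic ones. Their abstract framework has bounded control operators and keeps $v$ out of the drift, so it does not directly cover \eqref{system}.
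\end{remark}

Section \ref{S2} establishes the weighted identity, and Section \ref{S3} deduces Theorem \ref{main} from it. These two sections contain the whole proof and use no result of \cite{LLWY}. Section \ref{S4} proves Theorem \ref{negative}. Appendix \ref{app} treats weak solutions, for which no semigroup is needed.

\section{A weighted identity for backward systems}\label{S2}

Condition \ref{cond} plays no role in this section. For $p,z\in\cD$ and $\psi\in C^1(\overline G)$, the divergence theorem applied to the vector field $(\psi\ip{A_ip}{z})_{i=1}^n$ gives
\begin{equation}\label{green}
-\ip{\psi\cA^*p}{z}_H-\ip{\psi p}{\cA^*z}_H=\ip{\psi p_-}{z_-}_U+\ip{(A(\nabla\psi)-\psi M)p}{z}_H .
\end{equation}
Taking $\psi=1$ and $p=z$, we see that $z\mapsto z_-\in U$ is continuous for the graph norm of $\cA^*$. Hence this trace and formula \eqref{green} extend to $D(\cA^*)$. The same choice shows that $\cA^*-\mu$ is dissipative for large $\mu$.

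\begin{remark}\label{rauch}
We recall a theorem of Rauch \cite{Rauch85}, which extends \cite{LP60}. Let $L=\sum_i\widetilde A_i\partial_{x_i}+\widetilde B$, where the $\widetilde A_i\in C^1(\overline G)$ are symmetric, $\widetilde B$ is bounded, and $\widetilde B+\widetilde B^\top-\sum_i\widetilde A_{i,x_i}$ is uniformly positive. Suppose that $\sum_i\nu_i\widetilde A_i$ has locally constant rank on $\Gamma$, and let $\mathcal N(x)$ be a Lipschitz family of maximal nonnegative subspaces for it. Then $L$ maps the $H^1$ functions with boundary values in $\mathcal N$ onto a dense subspace of $H$.

Under \eqref{gap}, the rank of $A(\nu)$ is locally constant, and its nonpositive spectral subspace is $C^1$ in $x$. Taking this subspace as $\mathcal N$ and $L=\mu-\cA^*$ with $\mu$ large, we find that $(\mu-\cA^*)\cD$ is dense. By the Lumer--Phillips theorem, $\cA^*$ generates a $C_0$-semigroup. This justifies the last sentence of Theorem \ref{main}.
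\end{remark}

In the rest of this section and in Section \ref{S3}, $\cA^*$ generates a $C_0$-semigroup $S(\cdot)$. Consider
\begin{equation}\label{back}
dp+\cA^*p\,dt=f\,dt+\hp\,dW(t)\quad\text{on }[0,\tau],\qquad f\in L^2_\F(0,\tau;H).
\end{equation}
A \emph{mild solution} is a pair $(p,\hp)\in L^2_\F(\Omega;C([0,\tau];H))\times L^2_\F(0,\tau;H)$ with
\[
p(t)=S(\tau-t)p(\tau)-\int_t^\tau S(s-t)f(s)\,ds-\int_t^\tau S(s-t)\hp(s)\,dW(s).
\]
We use the following standard facts on stochastic evolution equations.

\begin{lemma}[{\cite{HP91}, \cite[Theorems 4.10 and 3.14]{LZ21}}]\label{standard}
Let $K_1,K_2\in L^\infty_\F(0,T;L^\infty(G;\R^{N\times N}))$.
\begin{enumerate}
\item[(i)] Equation \eqref{back} with $f=K_1p+K_2\hp$ has a unique mild solution for each prescribed value $p(\tau)\in L^2_{\cF_\tau}(\Omega;H)$.
\item[(ii)] The equation $dw=(\cA w+K_1w)\,dt+K_2w\,dW(t)$ has a unique mild solution in the space $C_\F([0,T];L^2(\Omega;H))$ for each prescribed value $w(0)\in H$.
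\end{enumerate}
\end{lemma}

For large $\mu$, put $R_\mu=\mu(\mu-\cA^*)^{-1}$. These operators are uniformly bounded and tend strongly to the identity as $\mu\to\infty$.

\begin{lemma}\label{identity}
Let $(p,\hp)$ be a mild solution of \eqref{back}. Then $(R_\mu p)_-$ converges in $L^2_\F(0,\tau;U)$; we denote the limit by $p_-$. If $(z,\hz)$ is a second mild solution, with $g$ in place of $f$, then for every $\psi\in C^1([0,\tau]\times\overline G)$,
\begin{equation}\label{id}
\begin{aligned}
\E\ip{\psi p}{z}_H\Big|_0^\tau=\E\int_0^\tau\Big[&\ip{\psi p_-}{z_-}_U+\ip{(\psi_t+A(\nabla\psi)-\psi M)p}{z}_H\\
&+\ip{\psi f}{z}_H+\ip{\psi p}{g}_H+\ip{\psi\hp}{\hz}_H\Big]dt .
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
If $p$ and $z$ are $D(\cA^*)$-valued strong solutions, then \eqref{id} is It\^o's formula combined with \eqref{green}. In general, $R_\mu$ commutes with $S(\cdot)$ and maps $H$ boundedly into $D(\cA^*)$. Thus $(R_\mu p,R_\mu\hp)$ is a strong solution with right-hand side $R_\mu f$, and likewise for $z$.

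Apply \eqref{id} with $\psi=1$ and with both solutions equal to $(R_\mu-R_{\mu'})p$. By dominated convergence, every term other than the boundary term tends to $0$ as $\mu,\mu'\to\infty$. So the boundary term does too, which says that $(R_\mu p)_-$ is Cauchy in $L^2_\F(0,\tau;U)$. Now write \eqref{id} for $R_\mu p$ and $R_\mu z$, and let $\mu\to\infty$.
\end{proof}

\section{Proof of the finite-time extinction and the exact controllability}\label{S3}

The geometric condition is used only in the next proposition.

\begin{proposition}\label{extinction}
Assume that Condition \ref{cond} holds and $T\ge T_0$. Let $(p,\hp)$ be a mild solution of \eqref{back} on $[0,T]$ such that $|f|\le K(|p|+|\hp|)$ a.e., for some constant $K$. Then $p(0)=0$.
\end{proposition}

\begin{proof}
Put $\kappa=\|M\|_\infty+2K+K^2$, and define
\[
\rho(t,x)=\max\Big\{\max_{\overline G}\eta-\eta(x)-c_0t,\ 0\Big\},\qquad\psi=e^{\kappa t}\rho^2 .
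\]
The weight $\psi$ is nonnegative and $C^1$, and $\psi(T)=0$ because $T\ge T_0$. By Condition \ref{cond},
\[
\psi_tI+A(\nabla\psi)=\kappa\psi I+2e^{\kappa t}\rho\,\big(-c_0I-A(\nabla\eta)\big)\ge\kappa\psi I .
\]
Moreover, $2\ip fp+|\hp|^2\ge-(2K+K^2)|p|^2$. Hence the right-hand side of \eqref{id}, with $z=p$, is nonnegative. That is,
\[
\int_G\Big(\max_{\overline G}\eta-\eta\Big)^2|p(0)|^2\,dx\le0 .
\]
Condition \ref{cond} forces $\nabla\eta\ne0$, so $\eta$ does not attain its maximum in the open set $G$. Therefore $p(0)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
There are three steps.

\textbf{Step 1. Construction of the controls.}
By Lemma \ref{standard}(i), there is a mild solution of
\begin{equation}\label{target}
dp+\cA^*p\,dt=\big[Mp+B_1p+B_3(\hp-B_2p)\big]dt+\hp\,dW(t),\qquad p(T)=y_1 .
\end{equation}
Proposition \ref{extinction} gives $p(0)=0$. Define
\begin{equation}\label{controls}
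u=p_-\in L^2_\F(0,T;U),\qquad v=\hp-B_2p\in L^2_\F(0,T;H).
\end{equation}
As $\cA^*=\sum_iA_i\partial_{x_i}+M$, equation \eqref{target} is just the state equation in \eqref{system}.

\textbf{Step 2. The controls steer $0$ to $y_1$.}
Let $(z,\hz)$ solve \eqref{adjoint} on $[0,\tau]$. Apply \eqref{id} with $\psi=1$ and
\[
f=Mp+B_1p+B_3v,\qquad\hp=B_2p+v,\qquad g=-B_1^\top z-B_2^\top\hz .
\]
The terms containing $M$, $B_1$ and $B_2$ cancel, and $\ip{B_3v}{z}_H+\ip v\hz_H=\ip vZ_H$. Since $p(0)=0$, we are left with
\begin{equation}\label{ptrans}
\E\ip{p(\tau)}{z_\tau}_H=\E\int_0^\tau\big(\ip vZ_H+\ip u{z_-}_U\big)\,dt .
\end{equation}

\textbf{Step 3. The initial state leaves no trace at time $T$.}
By Lemma \ref{standard}(ii), the uncontrolled equation $dw=(\cA w+B_1w)\,dt+B_2w\,dW(t)$ has a mild solution with $w(0)=y_0$. Apply It\^o's formula to $\ip{R_\mu^*w}{R_\mu z}_H$. The terms with $\cA$ and $\cA^*$ cancel, and letting $\mu\to\infty$ gives
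\begin{equation}\label{wtrans}
\E\ip{w(\tau)}{z_\tau}_H-\ip{y_0}{z(0)}_H=\E\int_0^\tau\big(\ip{B_1w}{z}_H+\ip wg_H+\ip{B_2w}{\hz}_H\big)\,dt=0 .
\end{equation}
Adding \eqref{ptrans} and \eqref{wtrans} shows that $y=p+w$ is the transposition solution of \eqref{system}. For $\tau=T$, Proposition \ref{extinction} applies to $z$ and gives $z(0)=0$, whatever $z_T$ is. So \eqref{wtrans} yields $w(T)=0$, and $y(T)=p(T)=y_1$, $\mathbb P$-a.s.
\end{proof}

\begin{remark}
In \cite[Section 4]{LLWY}, a Gronwall estimate and a large Carleman parameter are used to absorb a term containing $z(0)$. Proposition \ref{extinction} shows that this term is zero. Also, since the state is given explicitly as $p+w$, we never have to lift or approximate boundary data.
\end{remark}

\section{The lack of exact controllability with unweighted controls}\label{S4}

\begin{proof}[Proof of Theorem \ref{negative}]
Condition \ref{cond} holds with $\eta=-x_1$ and $c_0=1$. We extend functions in $C_0^\infty(G)$ by zero. For $f\in C_0^\infty(G)$, the function $\int_0^\infty e^{-s}f(x_1+s,x_2)\,ds$ belongs to $\cD$ and is mapped to $f$ by $1-\cA^*$. Since $\cA^*$ is dissipative, it generates a $C_0$-semigroup.

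Put $h=\sqrt{1-x_2^2}$. On the inflow boundary $\Gamma^-=\Gamma\cap\{x_1<0\}$, we have $-\Lambda_-=h$ and $h\,d\Gamma=dx_2$. For deterministic $z_T\in C_0^\infty(G)$, the solution of \eqref{adjoint} is $z(t,x)=z_T(x_1+T-t,x_2)$, with $Z=0$. Suppose that $u$ is square integrable without weight and that $(u,v)$ steers $0$ to $y_1=h^{-1}$. Then \eqref{trans} and the Cauchy--Schwarz inequality give a constant $C$, independent of $z_T$, such that
\[
\Big|\int_Gy_1z_T\,dx\Big|^2\le C\int_0^T\!\!\int_{\Gamma^-}h^2z^2\,d\Gamma\,dt\le C\int_Gh\,z_T^2\,dx .
\]
It follows that $h^{-1/2}y_1\in L^2(G)$. But the chord of $G$ at height $x_2$ has length $2h$, so
\[
\int_Gy_1^2\,dx=\int_{-1}^1\frac{2\,dx_2}{h}=2\pi,\qquad\int_Gh^{-1}y_1^2\,dx=\int_{-1}^1\frac{2\,dx_2}{1-x_2^2}=\infty .
\]
This contradiction proves the theorem.
\end{proof}

\begin{remark}\label{connected}
Under Condition \ref{cond}, property \eqref{gap} fails whenever $\Gamma$ is connected. Indeed, the maximum and the minimum of $\eta$ are attained on $\Gamma$, at points where $\nabla\eta$ is a positive and a negative multiple of $\nu$, respectively. So $A(\nu)$ is negative definite at the first point and positive definite at the second, and its eigenvalues pass through zero.
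\end{remark}

\appendix
\section{Exact controllability for weak solutions}\label{app}

We do not know whether $\cA^*$ generates a semigroup in every case where \eqref{gap} fails. If it does not, transposition solutions are undefined, but the question of controllability can still be asked for weak solutions. In view of Remark \ref{connected}, we answer it here with no assumption on the boundary matrix. This appendix is not used above. It adapts the duality scheme of \cite{LLWY} to regular test processes, and it makes no claim about uniqueness.

\begin{proposition}
Assume that Condition \ref{cond} holds and $T>T_0$. Let $y_0\in H$ and $y_1\in L^2_{\cF_T}(\Omega;H)$. Then there exist $u\in L^2_\F(0,T;U)$ and $y,v\in L^2_\F(0,T;H)$ such that $y$ is a weak solution of \eqref{system} with terminal value $y_1$. This means that, for each $\phi\in\cD$, the process
\[
X(t)=\ip{y_0}\phi_H+\int_0^t\big[\ip y{\cA^*\phi}_H+\ip{B_1y+B_3v}\phi_H+\ip u{\phi_-}_U\big]ds+\int_0^t\ip{B_2y+v}\phi_H\,dW(s)
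\]
equals $\ip y\phi_H$ a.e.\ on $(0,T)\times\Omega$, and $X(T)=\ip{y_1}\phi_H$, $\mathbb P$-a.s.
\end{proposition}

\begin{proof}
Give $\cD$ the $H^1$ norm, and let $z$ be any $\cD$-valued It\^o process with square-integrable coefficients. Write
\[
dz+\cA^*z\,dt=g\,dt+\hz\,dW(t),\qquad r=g+B_1^\top z+B_2^\top\hz,\qquad Z=\hz+B_3^\top z .
\]
Identity \eqref{id} with $p=z$ holds by It\^o's formula and \eqref{green} alone. Since $T>T_0$, we can choose $\beta<c_0$ and $c\in\R$ such that $\varphi=\beta t+\eta-c$ satisfies $\varphi(0)<0<\varphi(T)$ on $\overline G$. Take $\psi=\sinh(\lambda\varphi)$ with $\lambda>0$. Both endpoint terms on the left of \eqref{id} are then coercive, and
\[
\psi_tI+A(\nabla\psi)\le-\lambda(c_0-\beta)\cosh(\lambda\varphi)I .
\]
The other interior terms are bounded by $C\cosh(\lambda\varphi)(|z|^2+|r|^2+|Z|^2)$, with $C$ independent of $\lambda$. Fixing $\lambda$ large, we obtain, with a new constant $C$,
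\[
\E\|z(T)\|_H^2+\|z(0)\|_H^2\le C\,\E\int_0^T\big(\|r\|_H^2+\|Z\|_H^2+\|z_-\|_U^2\big)\,dt .
\]
Hence $\E\ip{y_1}{z(T)}_H-\ip{y_0}{z(0)}_H$ is a bounded linear functional of $(r,Z,z_-)$. The Riesz theorem provides $(y,v,u)$ such that, for all $z$ as above,
\[
\E\ip{y_1}{z(T)}_H-\ip{y_0}{z(0)}_H=\E\int_0^T\big(\ip yr_H+\ip vZ_H+\ip u{z_-}_U\big)\,dt .
\]
Take $z=m\phi$, where $m(0)\in\R$ and $dm=a\,dt+b\,dW(t)$ with $a,b\in L^2_\F(0,T;\R)$. Subtracting the resulting identity from It\^o's formula for $mX$ gives
\[
\E\big[m(T)\big(X(T)-\ip{y_1}\phi_H\big)\big]=\E\int_0^Ta\,\big(X-\ip y\phi_H\big)\,dt .
\]
For $a=0$, the martingale representation theorem lets $m(T)$ be any element of $L^2_{\cF_T}(\Omega;\R)$, so $X(T)=\ip{y_1}\phi_H$. Letting $a$ be arbitrary then gives $X=\ip y\phi_H$ a.e.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BC16} G. Bastin and J.-M. Coron, \emph{Stability and Boundary Stabilization of 1-D Hyperbolic Systems}, Birkh\"auser, 2016.

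\bibitem{FTY22} G. Floridia, H. Takase and M. Yamamoto, A Carleman estimate and an energy method for a first-order symmetric hyperbolic system, \emph{Inverse Probl. Imaging} 16 (2022), 1163--1178.

\bibitem{F54} K. O. Friedrichs, Symmetric hyperbolic linear differential equations, \emph{Comm. Pure Appl. Math.} 7 (1954), 345--392.

\bibitem{HP91} Y. Hu and S. Peng, Adapted solution of a backward semilinear stochastic evolution equation, \emph{Stochastic Anal. Appl.} 9 (1991), 445--459.

\bibitem{LP60} P. D. Lax and R. S. Phillips, Local boundary conditions for dissipative symmetric linear differential operators, \emph{Comm. Pure Appl. Math.} 13 (1960), 427--455.

\bibitem{LLWY} Z. Li, Q. L\"u, Y. Wang and H. Yang, Exact controllability for stochastic first-order multi-dimensional hyperbolic systems, arXiv:2601.18270, 2026.

\bibitem{Lu14} Q. L\"u, Exact controllability for stochastic transport equations, \emph{SIAM J. Control Optim.} 52 (2014), 397--419.

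\bibitem{LW26} Q. L\"u and Y. Wang, Controllability of stochastic evolution equations via samplewise deterministic controllability of random-coefficient evolution equations, arXiv:2611.35354, 2026.

\bibitem{LZ19} Q. L\"u and X. Zhang, Exact controllability for a refined stochastic wave equation, arXiv:1901.06074, 2019.

\bibitem{LZ21} Q. L\"u and X. Zhang, \emph{Mathematical Control Theory for Stochastic Partial Differential Equations}, Springer, 2021.

\bibitem{Peng94} S. Peng, Backward stochastic differential equation and exact controllability of stochastic control systems, \emph{Progr. Natur. Sci.} 4 (1994), 274--284.

\bibitem{Rauch85} J. Rauch, Symmetric positive systems with boundary characteristic of constant multiplicity, \emph{Trans. Amer. Math. Soc.} 291 (1985), 167--187.

\bibitem{Russell78} D. L. Russell, Controllability and stabilizability theory for linear partial differential equations: recent progress and open questions, \emph{SIAM Rev.} 20 (1978), 639--739.

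\end{thebibliography}

\end{document}
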